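# Beyond One Product per Seller: Truthful Auctions for Platform-Wide Marketing

Claude

*Autonomous unpublished manuscript*

## Abstract

The Liquid Payment Auction (LPA) of Li et al. ranks products by bid plus a user-experience score. At pacing equilibrium it maximizes liquid welfare plus weighted user experience, and it is truthful when every seller owns one product. We study sellers who own several products and maximize the sum of the per-product objectives, under each product's budget and ROI constraints. With a common ROI target, such a seller simply maximizes total sales. All results assume continuously distributed traffic, and auctions are evaluated at pacing equilibrium.

These sellers can profit by withdrawing products, and the worst-case efficiency of LPA over pure Nash equilibria is exactly $1/2$. No truthful mechanism that fills every slot guarantees more than $4/5$ of the optimum. We propose the Screened Liquid Payment Auction, which uses the experience score as a random entry test and then ranks by bid. For any numbers of products and slots, it is truthful without knowing who owns what, and it guarantees $\mathrm e/(\mathrm e+1)\approx0.731$ of the optimum. For one slot, this is exactly the best ratio of a universally truthful auction, and the best deterministic ratio is $(\sqrt5-1)/2$.

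## 1 Introduction

In the marketing service QuanZhanTui, sellers bid for all of an e-commerce platform's traffic, including traffic that used to be organic. Li et al. [1] formulated the resulting design problem and introduced the Liquid Payment Auction (LPA). It ranks products by the sum of a paced bid and a user-experience score, and charges a commission on sales. They proved that LPA is both optimal and truthful at pacing equilibrium.

Their model gives each seller one product, and describes this as without loss of generality. For the allocation problem it is. For incentives it is not, because a product keeps its experience score when its owner stops bidding for it.

**Example 1.1 (Withdrawal).** There is one slot, and a seller has ample stock of a coat and a scarf. Displaying the coat yields sales $2$ and experience score $0$. Displaying the scarf yields sales $1.2$ and score $1$. Her ROI target is $1$, so her bids equal these sales. LPA displays the scarf, since $1.2+1>2$. If she withdraws the scarf from the service, its bid becomes zero and the coat wins. Her sales rise from $1.2$ to $2$, and she still meets her ROI target. □

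How much can this behavior cost the platform? Can another mechanism be both truthful and optimal? If not, how should a truthful auction use experience scores? Our proposal is to let the score decide who may compete, and let the bids decide who wins.

**Example 1.2 (Screening).** In Example 1.1, draw a random $\gamma\in(0,1]$. Admit the coat if its discounted bid $2(1-\gamma)$ covers its experience deficit of $1$. Always admit the scarf, and display the admitted product with the higher bid. Withdrawing the scarf now changes nothing. □

We work in the Bayesian model of [1], under a continuity assumption on traffic (Assumption 2.1). A seller adds up the objectives that [1] assigns to her products, and each product keeps its own constraints. Our contributions are the following.

- **A criterion for truthfulness.** Suppose that lowering one product's bids never reduces another's sales. Then a paced auction with LPA's payments is truthful for every ownership structure if and only if lowering bids never raises total sales, valued at the original bids (Theorem 4.2).
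- **A truthful auction.** The Screened Liquid Payment Auction (SLPA) meets this criterion and attains $\mathrm e/(\mathrm e+1)$ of the optimal objective, for any numbers of products and slots (Theorem 4.5). LPA guarantees exactly $1/2$ over pure Nash equilibria (Theorem 5.1).
- **Matching bounds for one slot.** The best ratio is $\mathrm e/(\mathrm e+1)$ for universally truthful auctions and $(\sqrt5-1)/2$ for deterministic truthful auctions (Theorem 5.2).
- **A limit on all mechanisms.** Even with known ownership and traffic, no truthful mechanism that fills every slot exceeds $4/5$. If slots may be left empty, none exceeds $(2+\sqrt2)/4$ (Theorem 5.3).

### 1.1 Related Work

**Incentives in auto-bidding.** The closest work is [1], whose model, payments and pacing equilibrium we keep. First-price pacing equilibria were developed by Conitzer et al. [2]. Alimohammadi, Mehta and Perlroth [3] and Li and Tang [4] study misreported constraints. Liu, Shen and Wang [5] give a truthful market-clearing mechanism that earns half of the first-best revenue. These incentive results concern bidders with one campaign each. We know of no earlier guarantee for the objective of [1] with multi-product sellers.

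**Hiding options.** In project choice, an agent conceals projects that the principal prefers. Armstrong and Vickers [6] control this with permission sets, and Guo and Shmaya [7] with randomized approval. Our entry test uses the same idea, in the form of a personalized reserve price. Our setting adds competing sellers, several slots, and private stocks that link requests through equilibrium bids. Feigenbaum and Johnson [8] study hidden items in knapsack problems, where the golden ratio also appears. Our two-product impossibility proofs follow the pattern used in [7, 8], comparing a type with one that has an extra option.

**Substitutes and equilibrium efficiency.** Our criterion is modeled on substitutability and the law of aggregate demand, which yield strategyproofness and group strategyproofness in matching with contracts [9, 10]. Here demand is measured in money, and the conclusion concerns the sum of a group's values. The bound for LPA applies Vetta's argument for valid utility games [11].

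## 2 Problem Formulation

**Auction process.** There are $n$ products and $m\le n$ slots, with exposure rates $\beta_1\ge\dots\ge\beta_m>0$. Put $\beta_j=0$ for $j>m$. A request $q\sim D$ specifies, for each product $k$, its sales $v_k(q)>0$ and its *quality* $h_k(q)\ge0$ per unit of exposure. Both are integrable. Quality is the weighted experience score, written $\kappa e_k(q)$ in [1].

Every slot is filled, and a product occupies at most one slot. Allowing lotteries, the feasible exposure vectors form the convex hull $F$ of the permutations of $(\beta_1,\dots,\beta_n)$. An allocation $x(q)\in F$ gives product $k$ the sales $X_k=\mathbb E[v_kx_k]$.

**Seller model.** Product $k$ has a private *rate* $r_k\ge0$, the reciprocal of its ROI target, and a private stock $S_k\ge0$, measured in sales per request. Its budget is $r_kS_k$. Rate zero means that it is not enrolled in the service. We call a stock *unlimited* if it exceeds $\beta_1\mathbb E[v_k]$. The product's *liquid value* is
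$$u_k(X_k)=r_k\min\{S_k,X_k\}.$$

The products are partitioned among sellers. The owner of $G\subseteq[n]$ maximizes $\sum_{k\in G}u_k(X_k)$. An outcome is *admissible* for her if the payment for each $k\in G$ is at most $u_k(X_k)$, which expresses the budget and ROI constraints. For $|G|=1$ this is the stock-constrained value maximizer of [1].

**Information assumptions.** The platform observes $v(q)$ and $h(q)$ when $q$ arrives. A *market* consists of $n$, the slots and $D$. Throughout, markets satisfy the following condition, which holds whenever $(v,h)$ has a joint density.

**Assumption 2.1.** The qualities $h_1,\dots,h_n$ are almost surely distinct, and $v$ has a density conditionally on $h$.

**Platform objective.** The objective is
$$\mathrm{OBJ}=\sum_k u_k(X_k)+\mathbb E[h\cdot x],$$
and $\mathrm{OPT}$ is its supremum over allocations.

**Auto-bidding environment.** An *auction* is a measurable rule $x(b,h)\in F$ that maps bids and qualities to exposures. It sees neither $D$ nor the ownership structure. A randomized auction uses fresh coins for each request, and $x$ denotes its expected exposure.

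Product $k$ bids $b_k=\lambda_kv_k$ for a multiplier $\lambda_k$. Let $X(\lambda)$ be the resulting vector of sales. Given reports $(r,S)$, a *pacing equilibrium* is a vector $0\le\lambda\le r$ such that, for every $k$,
$$\lambda_k>0\ \Rightarrow\ X_k(\lambda)\le S_k,\qquad \lambda_k<r_k\ \Rightarrow\ X_k(\lambda)\ge S_k.\tag{1}$$
This is the definition in [1], with pacing factor $\lambda_k/r_k$. Each product pays its reported liquid value. LPA is the auction that ranks by $b_k+h_k$.

**Auction design problem.** A general *mechanism* maps reports to an allocation and payments. It is *truthful* if, whatever the others report, a seller's true report is admissible for her and no admissible misreport raises her value. It has *ratio* $\alpha$ if true reports always give $\mathrm{OBJ}\ge\alpha\,\mathrm{OPT}$.

For an auction, we require these properties for every ownership structure and every choice of pacing equilibria. In particular, a coalition cannot raise its total value by an admissible joint misreport. An auction is *deterministic* if it always selects a single assignment. It is *universally truthful* if it is a lottery over deterministic auctions, each truthful in every market.

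## 3 Screened Liquid Payment Auction

### 3.1 Auction Rule of SLPA

Let
$$\rho=\frac{\mathrm e}{\mathrm e+1},\qquad \gamma_0=\mathrm e^{-1/\rho}.$$
A *random discount* $\gamma$ has density $\rho/\gamma$ on $[\gamma_0,1]$. Thus $\Pr[\gamma\le t]=1+\rho\ln t$ on this interval.

**Definition 3.1 (SLPA, one slot).** For each request:

1. Let $o$ be the product of highest quality, and draw a random discount $\gamma$.
2. Admit every product $k$ with $(1-\gamma)b_k+h_k\ge h_o$.
3. Display the admitted product with the highest bid, breaking ties by index.

For several slots we use one *layer* for each $j\in[m]$. Layer $j$ has $j$ *seats*, whose *incumbents* $o_1,\dots,o_j$ are the $j$ products of highest quality. The other products are *challengers*. Given effective bids $p\ge0$, seat $s$ draws a random discount $\gamma$. It admits its own incumbent and every challenger $k$ with
$$(1-\gamma)p_k+h_k\ge h_{o_s}.\tag{2}$$
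The seat goes to an admitted product with the highest effective bid. Let $Y(p)$ be the set of vectors of expected seat counts, over all ways of randomizing between tied products.

To keep each product's expected count at most one, we pace its bid within the request. A *clearing* of layer $j$ at bids $b$ is a pair $(p,y)$ with
$$0\le p\le b,\qquad y\in Y(p),\qquad y\le\mathbf 1,\qquad p_k<b_k\ \Rightarrow\ y_k=1.\tag{3}$$

Call $(b,h)$ *generic* if the qualities are distinct and the positive bids are distinct. For each fixed $\lambda$, Assumption 2.1 makes the input generic almost surely, so the rule on other inputs is immaterial. Lemma 4.3 shows that on generic inputs a clearing exists and its vector $y$ is unique. Denote this vector by $y^j(b,h)$.

**Definition 3.2 (SLPA).** On a generic input, draw an assignment with expected exposure
$$x(b,h)=\sum_{j=1}^m(\beta_j-\beta_{j+1})\,y^j(b,h).$$

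Such a lottery exists. Any $t$ coordinates of $x$ sum to at most $\sum_j(\beta_j-\beta_{j+1})\min\{t,j\}=\beta_1+\dots+\beta_t$, with equality for $t=n$. By Rado's theorem [12], these conditions describe $F$. For $m=1$, taking $p=b$ gives a clearing, so the two definitions agree.

### 3.2 Theoretical Motivation

In Example 1.1, lowering the scarf's bid moves exposure to a product with a higher bid. An owner of both products gains from that move. In SLPA, lowering bids moves exposure only toward products whose original bids were no higher.

Screening makes two kinds of error. A strict test rejects valuable bids, while a lenient test lets a poor product beat a good one by a small difference in bids. The distribution of $\gamma$ balances the two.

## 4 Theoretical Analysis of SLPA

### 4.1 Pacing Equilibrium

We begin with two facts about arbitrary auctions. For all $z,\lambda_k\ge0$,
$$u_k(z)\le S_k(r_k-\lambda_k)^++\lambda_kz.\tag{4}$$
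By (1), equality holds at $z=X_k(\lambda)$ when $\lambda$ is a pacing equilibrium. Define
$$H(\lambda)=\mathbb E\Big[\max_{y\in F}\sum_k(\lambda_kv_k+h_k)y_k\Big],\qquad \Phi(\lambda)=\sum_kS_k(r_k-\lambda_k)^++H(\lambda).$$
Then (4) gives $\mathrm{OPT}\le\Phi(\lambda)$ for every $\lambda\ge0$. The second part of the next lemma is an approximate form of the duality argument in [1].

**Lemma 4.1.**

1. If $X(\cdot)$ is continuous, a pacing equilibrium exists for all reports.
2. Let $0\le\alpha\le1$. Suppose $(b+h)\cdot x(b,h)\ge\alpha\max_{y\in F}(b+h)\cdot y$ on all generic inputs. Then the auction has ratio $\alpha$.

*Proof.* For part 1, project $\lambda+S-X(\lambda)$ onto $\prod_k[0,r_k]$. This map has a fixed point by Brouwer's theorem, and its fixed points satisfy (1). For part 2, equality in (4) gives
$$\mathrm{OBJ}=\sum_kS_k(r_k-\lambda_k)+\mathbb E[(b+h)\cdot x]\ge\alpha\Phi(\lambda)\ge\alpha\,\mathrm{OPT}.\qquad\square$$

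Say that an auction is *substitutable* in a market if
$$X_k(\mu)\ge X_k(\lambda)\quad\text{whenever }0\le\mu\le\lambda\text{ and }\mu_k=\lambda_k.\tag{S}$$

**Theorem 4.2.** An auction that is substitutable in a market is truthful in that market if and only if
$$\lambda\cdot X(\mu)\le\lambda\cdot X(\lambda)\quad\text{whenever }0\le\mu\le\lambda.\tag{L}$$

*Proof.* **Necessity.** Let one seller own all products, with unlimited stocks and rates $\lambda$. With unlimited stocks, the only equilibrium multipliers are the reported rates. Reporting rates $\mu\le\lambda$ is admissible and gives her the value $\lambda\cdot X(\mu)$. Truthfulness therefore implies (L).

**Sufficiency.** Let $\lambda$ be an equilibrium when the owner of $G$ reports truthfully. Let $\lambda'$ be an equilibrium, admissible for her, when she reports $(r'_k,S'_k)_{k\in G}$. For $k\notin G$, write $(r_k,S_k)$ for the fixed report. Let $\mu$ be the coordinatewise minimum of $\lambda$ and $\lambda'$, and put
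$$X=X(\lambda),\qquad X'=X(\lambda'),\qquad Z=X(\mu).$$
By (S), we have $Z_k\ge X_k$ if $\lambda_k\le\lambda'_k$, and $Z_k\ge X'_k$ if $\lambda'_k\le\lambda_k$.

First, $Z_k\ge X_k$ for every $k\notin G$. Only the case $\lambda'_k<\lambda_k$ needs checking. There $\lambda'_k<r_k$ and $\lambda_k>0$, so (1) gives $Z_k\ge X'_k\ge S_k\ge X_k$.

Second, $u_k(Z_k)\ge u_k(X'_k)$ for every $k\in G$. Only the case $\lambda'_k>\lambda_k$ with $X'_k>0$ needs checking. There $X'_k\le S'_k$, so the payment is $r'_kX'_k$. Admissibility forces $r'_k\le r_k$. Hence $\lambda_k<\lambda'_k\le r_k$, and so $Z_k\ge X_k\ge S_k$. Thus $u_k(Z_k)$ is the largest possible value of $u_k$.

Using the second observation, then (4), then the first observation and (L), we obtain
$$\sum_{k\in G}\big(u_k(X'_k)-u_k(X_k)\big)\le\sum_{k\in G}\lambda_k(Z_k-X_k)\le\lambda\cdot(Z-X)\le0.\qquad\square$$

Ranking by bids alone satisfies both (S) and (L). The manipulability of LPA is therefore due to its experience term.

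The proof also covers a seller who posts one ROI target for her whole shop and needs to meet it only in aggregate, provided that the platform charges the reported rate on all realized sales. In that variant, an admissible misreport with positive sales has $r'\le r$. This is the only consequence of admissibility that we used.

### 4.2 Properties on a Single Request

**Lemma 4.3.** Fix a layer $j$ and distinct qualities $h$.

1. A clearing exists for every $b\ge0$.
2. Let $(b,h)$ be generic and $0\le b'\le b$. Let $(p,y)$ and $(p',y')$ be clearings at $b$ and $b'$. Then $y'_k\ge y_k$ whenever $b'_k=b_k$, and $b\cdot y'\le b\cdot y$.
3. On generic inputs, $y$ is unique and continuous in $(b,h)$.

*Proof.* **Part 1.** Let $M_s(p,\gamma)$ be the set of highest bidders admitted at seat $s$. The set $Y(p)$ is a finite weighted sum of simplices, so it is compact and convex. Its support function is
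$$z\longmapsto\sum_{s=1}^j\mathbb E_\gamma\Big[\max_{k\in M_s(p,\gamma)}z_k\Big].$$

Suppose $(p^t,h^t)\to(p,h)$. The incumbents are eventually those of the limit. At the limit, a challenger satisfies (2) with equality for at most one $\gamma$. Hence, for almost every $\gamma$, the admitted sets eventually agree with those of the limit, and the sets of highest bidders are eventually contained in $M_s(p,\gamma)$. By Fatou's lemma, the support function is upper semicontinuous in $(p,h)$. Thus $Y$ has a closed graph.

Let $\Pi$ be the projection onto $\prod_k[0,b_k]$. By Kakutani's theorem, the correspondence
$$(p,y)\longmapsto\{\Pi(p+\mathbf 1-y)\}\times Y(p)$$
has a fixed point in $\prod_k[0,b_k]\times[0,j]^n$. At this point, $p_k<b_k$ implies $y_k\ge1$, and $p_k>0$ implies $y_k\le1$. If $p_k=0$, product $k$ is admitted only at a seat where it is the incumbent, so again $y_k\le1$. This gives (3).

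**Part 2.** Run the two clearings with the same discounts. Let $f(k,l)$ be the expected number of seats won by $k$ under $p'$ and by $l$ under $p$. View $f$ as a flow on the products. Its net outflow at $k$ is $y'_k-y_k$. Decompose it into cycles and simple paths, where each path runs from a product $c$ with $y'_c>y_c$ to a product $d$ with $y'_d<y_d$.

Consider an arc $k\to l$ of positive flow with $p'_k\le p_k$, and fix a seat and discount that produce it. Product $k$ is admitted under $p'$, hence also under $p$. Therefore $p_k\le p_l$. If $p'_l\ge p_l$, then $l$ is admitted under $p'$ too, and
$$p_l\le p'_l\le p'_k\le p_k\le p_l.$$
We conclude that $p'_l\le p_l$ always holds, and that equality forces $p'_k=p_k=p_l$.

Now take a path from $c$ to $d$. Since $y_c<1$, we have $p_c=b_c\ge p'_c$. The preceding argument applies to each arc in turn, and gives
$$b_c\le p_d\le b_d,\qquad p'_d\le p_d.\tag{5}$$

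We claim that $b'_d<b_d$. Since $y'_d<1$, we have $p'_d=b'_d$. If $b'_d=b_d$, then $p'_d=p_d=b_d$. Equality propagates backward, so $p$ and $p'$ equal $b_d$ along the entire path. In particular $b_c=b_d$, and genericity makes this value zero. Both ends of the first arc are then admitted at the same seat with bid zero. That is impossible, because a seat has only one incumbent.

Every product with $y'_d<y_d$ ends some path, so the claim proves the first assertion. Also, $b\cdot(y'-y)$ is a nonnegative combination of the differences $b_c-b_d$ over the paths. By (5), it is at most zero.

**Part 3.** Taking $b'=b$ in part 2 gives $y'\ge y$. Both vectors sum to $j$, so they are equal. By the closed graph of $Y$, a limit of clearings is a clearing. Compactness and uniqueness now give continuity. □

**Lemma 4.4.** Fix distinct qualities, effective bids $p$, and a seat with winner $w$ under any tie-breaking rule. If $k$ is the seat's incumbent or any challenger, then
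$$\mathbb E[p_w+h_w]\ge\rho\,(p_k+h_k).$$

*Proof.* If the incumbent has quality zero, there are no challengers and the claim is immediate. Otherwise, scale bids and qualities so that its quality is $1$. The admission test and $h_w\ge0$ give
$$p_w+h_w\ge\max\{1+\gamma p_w,\ p_w\}\ge1.\tag{6}$$
We may therefore assume that $p_k+h_k>1$. Write
$$a=p_k>0,\qquad g=\frac{a+h_k-1}{a}\in(0,1],\qquad g_0=1-\frac1a\le g.$$
Then $p_k+h_k=1+ag$. Whenever $\gamma\le g$, product $k$ is admitted and $p_w\ge a$. By (6),
$$\mathbb E[p_w+h_w]\ge1+a\,\mathbb E\big[\max\{\gamma,g_0\}\,\mathbb I[\gamma\le g]\big].\tag{7}$$
We use the identity $1-\rho=\rho/\mathrm e$ in both of the following cases.

(a) Suppose $g_0\ge\gamma_0$. The expectation on the right of (7) equals $g_0(1+\rho\ln g_0)+\rho(g-g_0)$. Since $ag_0=a-1$, the right side of (7) equals
$$\rho(1+ag)+a\rho\Big(\frac1{\mathrm e}+g_0\ln g_0\Big).$$
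The last term is nonnegative, because $t\ln t\ge-1/\mathrm e$ for $t>0$.

(b) Suppose $g_0<\gamma_0$, so that $a<1/(1-\gamma_0)$. Since $1/\gamma_0=\mathrm e\cdot\mathrm e^{1/\mathrm e}\ge\mathrm e+1$, we get $a\gamma_0\le1/\mathrm e$. The expectation on the right of (7) is at least $\rho(g-\gamma_0)$. Hence the right side is at least
$$1+\rho ag-\rho/\mathrm e=\rho(1+ag).\qquad\square$$

### 4.3 Properties under Pacing Equilibrium

**Theorem 4.5.** In every market satisfying Assumption 2.1, SLPA has a pacing equilibrium for all reports, is truthful for every ownership structure, and has ratio $\mathrm e/(\mathrm e+1)$. With one slot, it is universally truthful.

*Proof.* **Existence.** Lemma 4.3(3) and dominated convergence show that $X$ is continuous. Apply Lemma 4.1(1).

**Truthfulness.** For $\mu\le\lambda$, apply Lemma 4.3(2) to the bids $b_k=\lambda_kv_k$ and $b'_k=\mu_kv_k$. Summing over layers gives $b\cdot x(b',h)\le b\cdot x(b,h)$, and $v_kx_k(b',h)\ge v_kx_k(b,h)$ whenever $\mu_k=\lambda_k$. Taking expectations gives (L) and (S). Apply Theorem 4.2.

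With one slot, both properties hold for each fixed $\gamma$. A winner remains the winner when only other bids fall. The winner at $b'$ is also admitted at $b$, so its bid in $b$ is at most that of the winner at $b$. This proves universal truthfulness.

**Ratio.** Fix a generic input and a clearing $(p,y)$ of layer $j$, with winner $w_s$ at seat $s$. Let $W$ consist of $j$ products with the largest values of $b_k+h_k$. Assign the incumbents in $W$ to their own seats, and the challengers in $W$ to the remaining seats. By (3) and Lemma 4.4,
$$\begin{aligned}
(b+h)\cdot y&=\sum_k(b_k-p_k)+\sum_{s=1}^j\mathbb E[p_{w_s}+h_{w_s}]\\
&\ge\rho\sum_{k\in W}(b_k-p_k)+\rho\sum_{k\in W}(p_k+h_k)=\rho\sum_{k\in W}(b_k+h_k).
\end{aligned}$$
Multiply by $\beta_j-\beta_{j+1}$ and sum over $j$. The right side becomes $\rho\max_{z\in F}(b+h)\cdot z$, so Lemma 4.1(2) applies. □

## 5 Comparison with Other Mechanisms

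### 5.1 The Liquid Payment Auction

Fix an ownership structure and any selection of pacing equilibria. A *pure Nash equilibrium* is a report profile whose outcome is admissible for all sellers, and at which no seller has a better admissible report.

**Theorem 5.1.** Under Assumption 2.1, every pure Nash equilibrium of LPA has $\mathrm{OBJ}\ge\mathrm{OPT}/2$. The constant is tight, even for the best equilibrium with one seller and two products. A seller's gain from misreporting can be an arbitrarily large factor.

*Proof.* **Guarantee.** For each $\lambda$, the scores of LPA are almost surely distinct, so its sales map is continuous. The proof of Lemma 4.1 with $\alpha=1$ shows that LPA attains the reported optimum, and that this optimum is $\min_{\lambda\ge0}\Phi(\lambda)$.

Let $T$ be the set of true triples $(k,r_k,S_k)$, and let $R$ be the set of triples reported in equilibrium. Regard these as $2n$ distinct elements. For $A\subseteq T\cup R$, define
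$$V(A)=\inf_{\lambda\ge0}\Big\{\sum_{(k,r,S)\in A}S(r-\lambda_k)^++H(\lambda)\Big\}.$$
If $A$ has at most one triple per product, then $V(A)$ is the optimum for those types, with missing products given rate zero.

The function $V$ is monotone. To see that it is submodular, note that for $z\ge0$,
$$\max_{y\in F}z\cdot y=\sum_j(\beta_j-\beta_{j+1})\int_0^\infty\min\big\{j,\,|\{k:z_k>t\}|\big\}\,dt.$$
The set function $B\mapsto\min\{j,|B|\}$ is submodular, so $H(\lambda\vee\mu)+H(\lambda\wedge\mu)\le H(\lambda)+H(\mu)$. Given multipliers $\lambda$ for $A$ and $\mu$ for $A'$, use $\lambda\vee\mu$ for $A\cup A'$ and $\lambda\wedge\mu$ for $A\cap A'$. A triple in both sets contributes the same total as before, and a triple in just one contributes no more. This proves submodularity of $V$.

Let $U_G$ be the equilibrium value of the owner of $G$. If she switches to the truth, LPA attains $V(T_G\cup R_{-G})$. The part of this amount other than her own value is at most $V(R_{-G})$. The switch is admissible, so
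$$U_G\ge V(T_G\cup R_{-G})-V(R_{-G})\ge V(T_G\cup R)-V(R).$$
Summing over sellers and using submodularity again gives
$$\mathrm{OPT}\le V(T\cup R)\le V(R)+\sum_GU_G.$$
Finally, $V(R)$ equals total payments plus total quality, which is at most $\mathrm{OBJ}$ by admissibility. Also $\sum_GU_G\le\mathrm{OBJ}$.

**Tightness.** Take one slot with $\beta_1=1$. One seller owns two products with rates $1$, unlimited stocks and $h=(0,1)$. Let $v$ be uniform on $[1+2\varepsilon,1+3\varepsilon]\times[1,1+\varepsilon]$. Withdrawing product 2 makes product 1 always win. No other allocation gives her as much, up to null sets. So this report is an equilibrium, and every equilibrium has $\mathrm{OBJ}\le1+3\varepsilon$, whereas $\mathrm{OPT}\ge2$.

If instead $v_2\in[4\varepsilon,5\varepsilon]$, the truth gives her at most $5\varepsilon$ and withdrawal gives her at least $1$. □

### 5.2 Deterministic and Universally Truthful Auctions

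Let $\varphi=(1+\sqrt5)/2$.

**Theorem 5.2.** Over one-slot markets satisfying Assumption 2.1, the best ratio of a universally truthful auction is $\mathrm e/(\mathrm e+1)$. The best ratio of a deterministic truthful auction is $1/\varphi$.

*Proof.* Normalize $\beta_1=1$. For the impossibility results, fix distinct qualities, unlimited stocks and numbers $c,\varepsilon>0$. Let
$$Q=\{v:\ c+\varepsilon>v_1>\dots>v_n>c\}.$$
In *profile* $t$, products $1,\dots,t$ have rate $1$ and the others have rate $0$. Let $w_t(v)$ be the winner of a deterministic truthful auction in this profile. For $s<t$ and almost every $v\in Q$,
$$w_s(v)\le s\quad\Longrightarrow\quad w_t(v)\le w_s(v).\tag{8}$$
Indeed, suppose (8) fails on a set of positive measure, and let $D$ be uniform on that set. The owner of $\{1,\dots,t\}$ then gains on every request by withdrawing products $s+1,\dots,t$.

**Universally truthful auctions.** By Theorem 4.5, only the upper bound remains. Put
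$$a_t=\frac{\mathrm e^{(t-1)/n}}{\mathrm e-1},\qquad h_t=a_t-a_1\in[0,1),\qquad c=1+a_1.$$
Let $v$ be uniform on $Q$. For each $v$ and each outcome of the coins, let $\sigma$ be the first $s$ with $w_s\le s$. Write $\pi_s=\Pr[\sigma=s]$.

Consider profile $t$, whose optimum is at least $c+h_t=1+a_t$. If $\sigma>t$, the winner has rate zero and contributes at most $1$. If $\sigma=s\le t$, then by (8) the winner's index is at most $s$, so it contributes at most $1+a_s+\varepsilon$. Ratio $\alpha$ therefore requires
$$A_t:=\sum_{s\le t}\pi_sa_s\ge\alpha(1+a_t)-1-\varepsilon\qquad\text{for every }t.$$
With the convention $1/a_{n+1}=0$, summation by parts gives
$$1\ge\sum_s\pi_s=\sum_tA_t\Big(\frac1{a_t}-\frac1{a_{t+1}}\Big)\ge(\alpha-1-\varepsilon)(\mathrm e-1)+\alpha\big(1+(n-1)(1-\mathrm e^{-1/n})\big).$$
Let $\varepsilon\to0$ and $n\to\infty$. Then $1\ge(\alpha-1)(\mathrm e-1)+2\alpha$, that is, $\alpha\le\mathrm e/(\mathrm e+1)$.

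**Deterministic auctions.** Take $n=2$, $h=(0,1)$ and $c=\varphi$. By (8), almost every $v\in Q$ has $w_1=2$ or $w_2=1$. One of these events has positive measure. Let $D$ be uniform on it. In the first case, profile 1 has ratio at most $1/\varphi$. In the second, profile 2 has ratio at most $(\varphi+\varepsilon)/(\varphi+1)$, which tends to $1/\varphi$.

To attain the bound, use Definition 3.1 with $\gamma=\varphi^{-2}$. The proof of Theorem 4.5 shows that this auction is truthful. Ties between positive bids and equality in a challenger's test have probability zero, so $X$ is continuous and equilibria exist.

For $n\ge2$, scale the highest quality to $1$. A rejected product has $b_k/\varphi+h_k<1$, and so $b_k+h_k<\varphi$. The winner has $b_w+h_w\ge1$. For an admitted product $k$, inequality (6) gives
$$b_w+h_w\ge\frac1\varphi\Big(1+\frac{b_k}{\varphi^2}\Big)+\frac{b_k}{\varphi^2}=\frac{1+b_k}{\varphi}\ge\frac{b_k+h_k}{\varphi}.$$
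Thus Lemma 4.1(2) applies with $\alpha=1/\varphi$. □

### 5.3 Arbitrary Mechanisms

**Theorem 5.3.** No truthful mechanism that fills every slot has ratio above $4/5$. If slots may be left empty, none has ratio above $(2+\sqrt2)/4\approx0.854$. Both bounds hold with one slot and one seller who owns two products with the same known ROI target. The mechanism may know $D$, use any payments, and be truthful only in expectation.

*Proof.* Let $\beta_1=1$, $r=(1,1)$ and $h=(0,1)$. Product 1 has unlimited stock. Product 2 has zero stock for the *low* type and unlimited stock for the *high* type. Every outcome admissible for the low type is admissible for the high type. Suppose the mechanism has ratio $\alpha$.

**Filled slots.** Let $v$ be uniform on $[2+\varepsilon,2+\varepsilon+\varepsilon^2]\times[2,2+\varepsilon^2]$, where $0<\varepsilon<1$. Let $x$ and $x'$ be the expected exposures of product 1 under the low and high reports.

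The low type has $\mathrm{OPT}\ge2$ and $\mathrm{OBJ}\le1+x+2\varepsilon$. Hence $x\ge2\alpha-1-2\varepsilon$. The high type gets at least $2+\varepsilon x$ by reporting low, and at most $2+\varepsilon x'+\varepsilon^2$ by reporting high. Hence $x'\ge x-\varepsilon$. Her optimum is at least $3$, so
$$3\alpha\le3+2\varepsilon-x'\le4-2\alpha+5\varepsilon.$$

**Empty slots allowed.** Let $v$ be uniform on $[\sqrt2,\sqrt2+\varepsilon]\times[1,1+\varepsilon]$. The objective for the low type is at least $\sqrt2\,\alpha$. Since $v_2\ge h_2$, the high type can secure at least this value by reporting low.

Let $U$ be her value under the truth, and let $x',z'$ be the two expected exposures. Then
$$U\ge\sqrt2\,\alpha,\qquad U+z'\ge2\alpha,\qquad U\le\sqrt2\,x'+z'+\varepsilon.$$
It follows that
$$4\alpha\le(1+\sqrt2)U+z'\le(2+\sqrt2)(x'+z')+3\varepsilon\le2+\sqrt2+3\varepsilon.$$
Letting $\varepsilon\to0$ proves both bounds. □

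## 6 Conclusion

When sellers add up the liquid values of several products, truthfulness and the optimal trade-off between welfare and user experience are incompatible. Replacing LPA's additive score with a random entry test restores truthfulness and keeps its payments and pacing. At pacing equilibrium with continuous traffic, the resulting auction retains $\mathrm e/(\mathrm e+1)$ of the optimum. For one slot, no universally truthful auction does better.

Two questions remain. Among all truthful mechanisms that fill every slot, we have located the best ratio only between $\mathrm e/(\mathrm e+1)$ and $4/5$. With several slots, SLPA is defined through a fixed point on each request, and we have not analyzed the cost of computing it.
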